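# On the cost of weak forms of neutrality under false-name-proofness and participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonifacio and Fioravanti showed that, on the universal domain of strict preferences, *false-name-proofness* and *participation* exclude neutrality. The most symmetric rules left are *default neutral*: they treat alike all alternatives except one default. We prove that such a rule must select the default whenever two alternatives Pareto dominate it, and we construct one that is efficient at every other profile. With $m$ non-default alternatives and independent uniform preferences, about $\ln m$ voters are needed to leave the default. We determine the optimal probability of leaving it, up to an error that vanishes as $m$ grows. For choices among the subsets of $d$ objects, we consider *object neutral* rules that satisfy the two axioms and read only each voter's $k$ best sets. With $n$ independent uniform voters, they select a nonempty proper subset with probability at most $\lambda=(2k-1)n/2^d$. For bounded $\lambda$ and $2\le k=2^{o(d)}$, the optimum is $1-e^{-\lambda}+o(1)$.

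*JEL classification:* D71

*Keywords:* false-name-proofness; participation; neutrality; status quo; truncated ballots.

## 1 Introduction

The organizer of an open online vote can neither stop a person from voting twice nor make her vote at all. A rule is "false-name-proof" if repeating a ballot never pays, and it satisfies "participation" if abstaining never pays. Bonifacio and Fioravanti (2025), henceforth BF, prove two impossibility results for such rules under unrestricted preferences. First, none of them is neutral (their Proposition 3). Second, when alternatives are sets of objects, none is onto, tops-only, and object neutral (their Theorem 1).

Both results appear easy to escape. The rule $\widetilde f$ in Example 1 of BF satisfies the two axioms and is onto. It reads only two positions of each ranking, and it treats all alternatives symmetrically except one default. It does so by ignoring every voter who does not rank the default second, so it often returns the default. We ask how much better a rule can do.

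We begin with unstructured alternatives. Symmetry among all alternatives but one, which we call "default neutrality", is as much symmetry as the two axioms allow (Proposition 1). Our main lower bound shows that it is costly: **if all voters agree that two given alternatives are better than the default, then the default must win** (Theorem 1). This holds even if everyone has the same top. The bound is exact, since a lexicographic form of approval voting satisfies the axioms and is efficient at all other profiles (Theorem 2).

We then measure how often a rule can leave the default. Suppose there are $m$ other alternatives, hence $M=(m+1)!$ preferences, and a uniformly random set of $s$ of them is submitted. As $m\to\infty$, the optimal probability is
$$\Phi\left(\frac{\min\{s,M-s\}-\ln m}{\sqrt{\ln m}}\right)+o(1),$$
where $\Phi$ is the standard normal distribution function. One rule attains this for all $s$ (Theorem 3). It needs about $\ln m$ voters, whereas $\widetilde f$ needs a number of order $m$.

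Next we consider subsets of $d$ objects and require only object neutrality. If a rule satisfying the two axioms reads only each voter's $k$ best sets, it needs order $2^d/k$ uniformly random voters to have a fixed positive chance of selecting anything other than all objects or none. We find the exact limiting probability for $2\le k=2^{o(d)}$ (Theorem 4). Thus Theorem 1 of BF, although false for $k=2$, survives in approximate form for much longer ballots. We do not prove a corresponding lower bound for object neutral rules that read complete rankings.

Conitzer (2008) studies randomized rules under participation and a stronger form of false-name-proofness. Fioravanti and Massó (2024) study false-name-proof and strategy-proof rules on separable preferences. The conflict between anonymity and neutrality is classical (Moulin, 1983), and weaker forms of neutrality are examined by Bubboloni and Gori (2016) and Ozkes and Sanver (2021). Xia (2022) characterizes the profiles at which the conflict occurs, all of which have a nontrivial symmetry. In our setting, participation carries the constraint from symmetric profiles to profiles with no symmetry. Propagating constraints by adding and removing voters is the method of Moulin (1988). Our first construction is a weighted form of approval voting (Brams and Fishburn, 1978), and scoring alternatives against a status quo appears in Shapiro and Talmon (2017). Our second construction extends $\widetilde f$.

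Section 2 contains the definitions, Section 3 the results, and Section 4 a summary and an open question.

## 2 Model

Let $\mathcal A$ be a finite set of at least three *alternatives*, and let $\mathscr U$ be the set of strict linear orders on $\mathcal A$. For a *preference* $P\in\mathscr U$, we write $R$ for the associated weak order. A *society* $N$ is a finite nonempty set of positive integers, and a *profile* is an element $P_N$ of $\mathscr U^N$. A *voting rule* $f$ assigns an alternative to every profile of every society. The first three axioms are those of BF.

**False-name-proofness:** If $i\in N$, $N\cap N'=\emptyset$, and $P_j=P_i$ for all $j\in N'$, then $f(P_N)\,R_i\,f(P_{N\cup N'})$.

**Participation:** If $i\in N$ and $|N|\ge2$, then $f(P_N)\,R_i\,f(P_{N\setminus\{i\}})$.

**Ontoness:** In every society, every alternative is selected at some profile.

A permutation $\gamma$ of $\mathcal A$ acts on profiles by renaming alternatives. It is a *symmetry* of $f$ if $f(\gamma P_N)=\gamma(f(P_N))$ for all $P_N$. A rule is *neutral* if every permutation is a symmetry. For the next axiom, fix a *default* $o\in\mathcal A$ and call the other $m\ge2$ alternatives *proposals*.

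**Default neutrality:** Every permutation that fixes $o$ is a symmetry of $f$.

The last two axioms concern the case $\mathcal A=2^{\mathcal O}$, where $\mathcal O$ is a set of $d\ge2$ *objects*. Given $k$, a voter's *list* is the sequence of her $k$ best sets.

**Object neutrality:** Every permutation of $2^{\mathcal O}$ induced by a permutation of $\mathcal O$ is a symmetry of $f$.

**Top-$k$-onliness:** If every voter has the same list at $P_N$ and $P'_N$, then $f(P_N)=f(P'_N)$.

Tops-onliness is the case $k=1$. An alternative is *efficient* at a profile if no other alternative is preferred to it by all voters. *Random voters* have independent preferences, each uniform on $\mathscr U$.

## 3 Results

### 3.1 Universal domain

We use the following reformulation of Lemma 1 and Proposition 2 of BF.

**Lemma 1** (BF). *A rule satisfies false-name-proofness and participation if and only if its outcome depends only on the set $X\subseteq\mathscr U$ of submitted preferences and, writing $f(X)$ for this outcome,*
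$$f(X\cup\{P\})\ R\ f(X)\quad\text{for all nonempty }X\text{ and all }P.\tag{1}$$

*Proof.* If a newcomer copies a voter who is present, the two axioms give opposite weak inequalities, so the outcome does not change. Hence two profiles on disjoint societies with the same set $X$ both have the outcome of their union. Any two profiles with the same set can be compared through a third one on new voters. Participation now gives (1). The converse is immediate. $\square$

We therefore treat profiles as sets $X$ and call their members voters.

**Proposition 1.** *If $f$ satisfies false-name-proofness and participation, then some alternative is fixed by all its symmetries.*

*Proof.* Each symmetry $\gamma$ satisfies $\gamma(f(\mathscr U))=f(\gamma\mathscr U)=f(\mathscr U)$. $\square$

Let $\mathcal F_o$ be the class of default neutral rules satisfying false-name-proofness and participation. We say that $P$ *approves* the proposals in $A(P)=\{a: a\,P\,o\}$ and *rejects* the other proposals. For nonempty $X$, let
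$$K(X)=\bigcap_{P\in X}A(P)$$
be the set of proposals that Pareto dominate the default.

**Theorem 1.** *Let $f\in\mathcal F_o$. If $f(X)\ne o$, then $|K(Y)|=1$ for some nonempty $Y\subseteq X$. In particular, $f(X)=o$ whenever $|K(X)|\ge2$.*

The proof needs (1) for the empty set as well. The next lemma provides this.

**Lemma 2.** *If $f\in\mathcal F_o$, then $f(\{P\})\,R\,o$ for every $P$.*

*Proof.* Let $W$ be the set of preferences that rank $o$ last. It is invariant under all permutations of the proposals, so $f(W)=o$. By (1), removing a voter who ranks the outcome last does not change the outcome. Hence $f(\{Q\})=o$ for every $Q\in W$.

Suppose $f(\{P\})=a\ne o$, and take $Q\in W$ with top $a$. Participation of $Q$ gives $f(\{P,Q\})=a$. Participation of $P$ then gives $a\,R\,f(\{Q\})=o$. $\square$

For $f\in\mathcal F_o$ we put $f(\emptyset)=o$, so that (1) holds for every $X$. It has two consequences.

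- **(A)** If $P$ approves $f(X)$, then $P$ approves $f(X\cup\{P\})$.
- **(B)** If $P\in X$ rejects $f(X)$, then $P$ rejects $f(X\setminus\{P\})$.

The idea is to minimize the family of approval sets in use, rather than the set of voters. We can then add voters until the profile is symmetric without ever reaching the default.

*Proof of Theorem 1.* For a family $\mathcal C$ of sets of proposals, let $W(\mathcal C)=\{P\in\mathscr U:A(P)\in\mathcal C\}$. Choose an inclusion-minimal $\mathcal C\subseteq\{A(P):P\in X\}$ such that $f(Z_0)\ne o$ for some $Z_0\subseteq W(\mathcal C)$. It exists because $f(X)\ne o$, and it is nonempty because $f(\emptyset)=o$. Let $K$ be the intersection of its members. We claim that
$$f(Z)\in K\cup\{o\}\quad\text{for every }Z\subseteq W(\mathcal C).\tag{2}$$

Suppose instead that $f(Z)\notin C\cup\{o\}$ for some $C\in\mathcal C$. Remove from $Z$, one at a time, the voters with approval set $C$. They all reject the same proposals, so by (B) the outcome stays outside $C\cup\{o\}$. We end with a subset of $W(\mathcal C\setminus\{C\})$ whose outcome is not $o$. This contradicts minimality and proves (2).

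Now start from $Z_0$, whose outcome lies in $K$, and add the remaining members of $W(\mathcal C)$ one at a time. Each of them approves all of $K$. By (A) and (2), the outcome stays in $K$. Thus $a=f(W(\mathcal C))$ belongs to $K$.

If $K$ contained another proposal $b$, exchanging $a$ and $b$ would preserve every member of $\mathcal C$, and hence $W(\mathcal C)$. Default neutrality would give $a=b$. So $K=\{a\}$, and $Y=X\cap W(\mathcal C)$ satisfies $K(Y)=\{a\}$. The last assertion follows from $K(X)\subseteq K(Y)$. $\square$

Each axiom is needed. The following rules select the top of a lone voter, and so violate the conclusion. The first two appear in BF.

- Without *false-name-proofness*: select the top of the voter with the smallest index.
- Without *default neutrality*: select the first submitted top in a fixed order of $\mathcal A$.
- Without *participation*: if exactly one member of $X$ maximizes $|A(P)|$, select her top, and otherwise select $o$.

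**Remark 1.** Theorem 1 also holds if false-name-proofness is replaced by anonymity, that is, if the outcome depends only on how many voters submit each preference. The proofs apply to multisets. In the last step, add voters until all members of $W(\mathcal C)$ occur equally often.

We now show that no other inefficiency is forced. Fix a priority order on the sizes $1,\dots,m-1$. The *score* of a proposal $a$ is the vector with coordinates
$$\sigma_j(a,X)=|\{P\in X: a\in A(P),\ |A(P)|=j\}|,$$
listed in that order. The associated *lexicographic approval rule* selects the proposal with the lexicographically largest score if there is only one, and selects $o$ otherwise.

**Theorem 2.** *Every lexicographic approval rule is onto and belongs to $\mathcal F_o$. It is efficient at every $X$ with $|K(X)|\le1$. Hence it is efficient wherever some rule in $\mathcal F_o$ is.*

*Proof.* Default neutrality is clear. To check (1), add $P\notin X$. This adds one common nonnegative vector to the scores of the proposals she approves and leaves the other scores unchanged. There are three cases.

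1. **She approves $f(X)$.** Then $f(X)$ remains the unique leader.
2. **She rejects $f(X)$.** No other rejected proposal can overtake it. The new outcome is $f(X)$, or $o$, or an approved proposal.
3. **$f(X)=o$.** A rejected proposal that leads uniquely afterwards would have done so before. The new outcome is $o$ or an approved proposal.

So (1) holds, and the rule is in $\mathcal F_o$.

Suppose a proposal $a$ is selected. Its score is nonzero, so $o$ does not dominate it. A proposal dominating $a$ would score at least as much in every coordinate. Hence $a$ is efficient.

If $K(X)=\{a\}$, then $a$ scores at least as much as any other proposal in every coordinate, and more in some coordinate. So $a$ is selected. If $K(X)=\emptyset$, then $o$ is efficient too. This proves efficiency when $|K(X)|\le1$. At all other profiles, Theorem 1 makes every rule in $\mathcal F_o$ inefficient.

Finally, a society in which everyone approves only $a$ selects $a$, and one in which nobody approves anything selects $o$. $\square$

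**Remark 2.** The condition in Theorem 1 is exact for profiles whose approval sets have distinct sizes. If $Y\subseteq X$ and $K(Y)=\{a\}$, giving priority to the sizes that occur in $Y$ yields a rule that selects $a$ at $X$.

### 3.2 Universal domain: leaving the default

Let $M=(m+1)!$. For $f\in\mathcal F_o$, let $\delta_f(s)$ be the fraction of the $s$-element sets $X\subseteq\mathscr U$ with $f(X)\ne o$. A priority order is *outside-in* if $j$ precedes $j'$ whenever $|j-m/2|>|j'-m/2|$.

A random voter multiplies the expected number of commonly approved proposals by a factor that is almost uniform on $[0,1]$. This number falls to one after about $\ln m$ voters. Before that point Theorem 1 applies, and shortly after it an outside-in rule has a unique leader.

**Theorem 3.** *Let $z=(\min\{s,M-s\}-\ln m)/\sqrt{\ln m}$. As $m\to\infty$, uniformly in $1\le s\le M$,*
$$\max_{f\in\mathcal F_o}\delta_f(s)=\Phi(z)+o(1).$$
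*Every lexicographic approval rule $g$ with an outside-in order satisfies $\delta_g(s)=\Phi(z)+o(1)$, also uniformly.*

*Proof.* The case $s=M$ is immediate from $f(\mathscr U)=o$.

**Step 1: reduction to $s\le M/2$.** Let $X^r$ consist of the reversals of the members of $X$. For $f\in\mathcal F_o$, put $f^*(X)=f(\mathscr U\setminus X^r)$. Adding $P$ to $X$ removes its reversal from $\mathscr U\setminus X^r$. By (1), the outcome becomes weakly worse for the reversal, hence weakly better for $P$. So $f^*\in\mathcal F_o$, $f^{**}=f$, and $\delta_{f^*}(s)=\delta_f(M-s)$.

Moreover, $\sigma_j(a,\mathscr U\setminus X^r)-\sigma_{m-j}(a,X)$ does not depend on $a$. Thus $g^*$ is again an outside-in lexicographic approval rule. We may therefore assume $1\le s\le M/2$.

**Step 2: $100\ln m\le s\le M/2$.** Here $\Phi(z)\to1$, so it suffices to show that all scores are distinct with probability $1-o(1)$.

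Include each preference in $X$ independently with probability $\theta=s/M$. The variable $|X|$ has mean and mode $s$, and variance at most $s$. Chebyshev's inequality puts mass at least $3/4$ on at most $5\sqrt s$ values, so $\Pr(|X|=s)\ge1/(7\sqrt s)$. Conditional on this event, $X$ is a uniform $s$-element set.

Let $m\ge8$. Fix proposals $a\ne b$ and an integer $j\in[m/4,3m/4]$. The difference $\sigma_j(a,X)-\sigma_j(b,X)$ is a difference of two independent binomial variables with parameters $r$ and $\theta$, where
$$r=m!\,\frac{j(m-j)}{m(m-1)}\ge\frac{3\,m!}{16}.$$
Put $v=r\theta(1-\theta)$, so that $v\ge s/(12m)$. By Fourier inversion, the difference vanishes with probability
$$\frac1{2\pi}\int_0^{2\pi}\bigl(1-2\theta(1-\theta)(1-\cos x)\bigr)^r dx\le\frac1{2\pi}\int_0^{2\pi}\frac{dx}{1+2v(1-\cos x)}=\frac1{\sqrt{1+4v}}.$$
There are at least $m/3$ such $j$, and the corresponding events are independent. Conditional on $|X|=s$, some two scores therefore coincide with probability at most
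$$7m^2\sqrt s\,\Bigl(1+\frac{s}{3m}\Bigr)^{-m/6}.$$
For $s\le3m$, the last factor is at most $2^{-s/18}\le m^{-3}$. For $s\ge3m$, the whole expression is at most $7m^2\sqrt{3m}\,2^{1-m/6}$. In both cases the bound tends to zero uniformly.

**Step 3: the upper bound for $s<100\ln m$.** We may use $s$ random voters, since their preferences are distinct with probability $1-o(1)$. Their sizes $j_i=|A(P_i)|$ are independent and uniform on $\{0,\dots,m\}$. Put $p_i=j_i/m$, $\Lambda=m\prod_i p_i$, and $w=(\ln m)^{1/4}$.

Write $j_i=\lfloor(m+1)U_i\rfloor$ with independent $U_i$ uniform on $(0,1)$. With probability $1-o(1)$, all $U_i$ exceed $m^{-1/2}$, and then
$$\ln\Lambda=\ln m-\sum_{i=1}^s(-\ln U_i)+o(1).$$
The summands have mean and variance one, and $w=o(\sqrt{\ln m})$. Hence
$$\Pr(\Lambda\le e^{-w})=\Phi(z)+o(1),\qquad\Pr(\Lambda\ge e^{w})=1-\Phi(z)+o(1).\tag{3}$$
The central limit theorem gives this uniformly for bounded $z$. Monotonicity in $s$ extends it to the whole range.

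With probability $1-o(1)$, the sizes are distinct and lie in $\{1,\dots,m-1\}$. Condition on such sizes, and number the voters in the priority order of $g$. Their approval sets are independent uniform sets of the given sizes. Let
$$K_t=A(P_1)\cap\dots\cap A(P_t),\qquad\Lambda_t=mp_1\cdots p_t.$$
Two given proposals both lie in $K_t$ with probability at most $(\Lambda_t/m)^2$. So $|K_t|$ has mean $\Lambda_t$ and variance at most $\Lambda_t$, and
$$\Pr(|K_t|\le1)\le\frac{\Lambda_t}{(\Lambda_t-1)^2}\quad\text{if }\Lambda_t>1.\tag{4}$$
If $\Lambda=\Lambda_s\ge e^w$, then $|K(X)|\ge2$ with probability $1-o(1)$. Theorem 1 and (3) give $\delta_f(s)\le\Phi(z)+o(1)$ for all $f\in\mathcal F_o$.

**Step 4: attainment for $s<100\ln m$.** Fix $\eta\in(0,1/2)$, and call voter $i$ *extreme* if $\min\{p_i,1-p_i\}<\eta$. Extreme voters come first in the priority order. Let $T$ be the sum of $-\ln p_i$ over the extreme voters with $p_i>0$. Before any conditioning, $\mathbb E T\le s\,h(\eta)$, where
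$$h(\eta)=2\eta+\int_0^\eta(-\ln x)\,dx.$$
By Markov's inequality, $T>\frac12\ln m$ with probability at most $200h(\eta)$.

Condition on sizes as in Step 3 that also satisfy $T\le\frac12\ln m$ and $\Lambda\le e^{-w}$. Let $t$ be the first index with $\Lambda_t\le w$. Every extreme voter $i$ has $\Lambda_i\ge\sqrt m>w$, so none of the voters $t,\dots,s$ is extreme. Hence $\Lambda_t>\eta w$, and (4) shows that $K_t\ne\emptyset$ with probability $1-o(1)$. For large $m$ we also have
$$e^{-w}\ge\Lambda_s\ge\Lambda_t\eta^{s-t}\ge\eta^{s-t},$$
so $s-t\ge w/\ln(1/\eta)$.

If $K_t\neq\emptyset$, every proposal with the largest score lies in $K_t$. A tie then requires two members of $K_t$ that every later voter treats alike. Each later voter $i$ approves exactly one of two given proposals with probability at least $2p_i(1-p_i)\ge\eta$. So the expected number of such pairs is at most
$$w^2(1-\eta)^{w/\ln(1/\eta)}=o(1).$$
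By (3), $\delta_g(s)\ge\Phi(z)-200h(\eta)-o(1)$. Letting $\eta\to0$ completes the proof. $\square$

**Remark 3.** Consider $n$ random voters, fix $\varepsilon>0$, and let $m\to\infty$. If $n\le(1-\varepsilon)\ln m$, Step 3 shows that every rule in $\mathcal F_o$ selects a Pareto dominated default with probability tending to one. If $n\sim(1+\varepsilon)\ln m$, the rule $g$ selects an efficient proposal with probability tending to one. By comparison, $\widetilde f$ leaves the default only if someone ranks it second, which has probability at most $n/(m+1)$.

### 3.3 Domain over subsets of objects

Let $\mathcal A=2^{\mathcal O}$, and call $\emptyset$ and $\mathcal O$ *trivial*. For $1\le k\le2^{d-1}$, let $\mathcal G_k$ be the class of object neutral, top-$k$-only rules satisfying false-name-proofness and participation. Let $\rho(d,k,n)$ be the largest probability with which a rule in $\mathcal G_k$ selects a nontrivial set for $n$ random voters.

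**Theorem 4.**

*(i) For all $d\ge2$, $n\ge1$, and $1\le k\le2^{d-1}$,*
$$\rho(d,k,n)\le1-\Bigl(1-\frac{2k-1}{2^d}\Bigr)^n\le\frac{(2k-1)n}{2^d}.$$

*(ii) Suppose $d\to\infty$, $2\le k=2^{o(d)}$, and $(2k-1)n/2^d\to\lambda<\infty$. Then $\rho(d,k,n)\to1-e^{-\lambda}$, and this limit is attained by onto rules.*

Part (i) uses a device from the proof of Theorem 1 of BF: a set that a voter does not report may be her worst. For part (ii), we let almost every voter who lists a trivial set nominate a set of a rare size, so that nominations can be told apart by size alone.

*Proof of (i).* Let $f\in\mathcal G_k$, and let $W\ne\emptyset$ be the set of preferences that list no trivial set. By object neutrality, $D=f(W)$ is trivial.

Suppose $P\in W$, $X\ne\emptyset$, and $f(X\cup\{P\})=D$. Moving $D$ to the bottom of $P$ changes neither her list nor the outcome, so (1) gives $f(X)=D$. Removing voters from $W$ in this way shows that every nonempty subset of $W$ has outcome $D$. Adding voters with top $D$ preserves this outcome, and members of $W$ can then be removed again. Therefore $f(X)=D$ whenever each member of $X$ lies in $W$ or has top $D$.

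Any other voter lists $D$ in one of the positions $2,\dots,k$, or lists the other trivial set. A random voter does so with probability at most $(2k-1)/2^d$, and the bound follows. $\square$

*Proof of (ii).* Fix $\varepsilon\in(0,1/2)$ and put $\pi_j=\binom dj2^{-d}$. Call a nontrivial set $S$ *eligible* if $\pi_{|S|}\le\varepsilon/k$. Let $\pi$ be the fraction of all sets that are eligible.

**Step 1: there are enough eligible sets.** We claim that
$$(1-\pi)/\pi=o(k).\tag{5}$$
This is clear along those $d$ for which every nontrivial set is eligible. Along the others, let $j\le d/2$ be the smallest size with $\pi_j>\varepsilon/k$. Hoeffding's inequality gives $\pi_j\le\exp(-2(d/2-j)^2/d)$. Since $k=2^{o(d)}$, it follows that $j/d\to1/2$. For each fixed $i\ge1$, sets of size $j-i$ are then eligible and $\pi_{j-i}/\pi_j\to1$. Thus $k\pi\to\infty$, which proves (5).

**Step 2: the rule.** We define three disjoint tiers of voters. The first tier that is present determines the outcome. If no tier is present, the outcome is $\emptyset$.

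- *Tier 1.* The list begins with $(S,\mathcal O)$ for an ineligible $S$, possibly empty, or with $(\mathcal O,\emptyset)$. If all these voters have the same top, select it. Otherwise select $\mathcal O$. This tier imitates $\widetilde f$ and serves only to ensure ontoness.
- *Tier 2.* The list contains a trivial set, and the first such set $E$ is preceded by an eligible set. Moreover, the first eligible set $S$ is the only set of its size before $E$. This voter *nominates* $S$ and has *class* $(|S|,E)$. Order the classes in a fixed way and consider the highest class present. If its members all nominate the same set, select it. Otherwise select its $E$.
- *Tier 3.* The list begins with $(\mathcal O,S)$ for an eligible $S$, which the voter nominates. If two different nominations in this tier have the same size, select $\mathcal O$. Otherwise select the largest nomination.

The rule depends only on the set of lists and is object neutral. It is onto: a unanimous society whose list begins with $(S,\mathcal O)$ obtains $S$, and one whose list begins with $(\mathcal O,\emptyset)$ obtains $\mathcal O$.

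**Step 3: participation.** Suppose a newcomer changes the outcome. She then belongs to a tier, and no earlier tier is present.

1. **She is in tier 1.** If she is its only member, she obtains her top. Otherwise the outcome moves to $\mathcal O$ from a set that is not her top. She gains, because she ranks $\mathcal O$ first or second.
2. **She is in tier 2.** The previous outcome is eligible or trivial. If she creates a new highest class, she obtains $S$, her best eligible or trivial set. Otherwise the outcome moves to $E$ from a set $S'\ne S$ of size $|S|$. By the definition of the tier, she prefers $E$ to $S'$.
3. **She is in tier 3.** The previous outcome is not $\mathcal O$, since a conflict in this tier would persist. The new outcome is $\mathcal O$ or $S$, her first and second choices. She gains in either case.

By Lemma 1, the rule belongs to $\mathcal G_k$.

**Step 4: probabilities.** A random voter's first trivial set is in position $i\le k$ with probability
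$$\frac{2(2^d-i)}{2^d(2^d-1)}=(2-o(1))2^{-d}.$$
Given this, the earlier entries are a uniform sequence of distinct nontrivial sets. The probability that none is eligible is at most $(1-\pi)^{i-1}$. Given the sequence up to its first eligible set, each later entry before position $i$ has the size of that set with probability at most $2\varepsilon/k$, for large $d$. Summing over $i=2,\dots,k$, the voter is in tier 2 with probability at least
$$(2-o(1))2^{-d}\Bigl((1-2\varepsilon)(k-1)-\frac{1-\pi}{\pi}\Bigr).$$
She is in tier 3 with probability at least $\pi2^{-d}$. By (5), she therefore nominates a set with probability at least $(1-2\varepsilon-o(1))(2k-1)2^{-d}$.

She is in tier 1 with probability $(1-\pi)/(2^d-1)=o(k2^{-d})$. So tier 1 is absent with probability $1-o(1)$.

Let $\alpha_j$ be the probability that she nominates a set of size $j$. This requires her to list both a trivial set and an eligible set of that size. Hence $\sum_j\alpha_j\le2k2^{-d}$ and, for eligible sizes,
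$$\alpha_j\le2\binom dj\frac{k(k-1)}{2^d(2^d-1)}\le2\varepsilon k2^{-d}.$$
Since $2k\le\frac43(2k-1)$, some two voters nominate sets of the same size with probability at most
$$\binom n2\sum_j\alpha_j^2\le\frac\varepsilon2\Bigl(\frac{2kn}{2^d}\Bigr)^2\le\varepsilon\lambda^2+o(1).$$

The outcome is nontrivial if tier 1 is absent, someone nominates a set, and all nominations have different sizes. This has probability at least
$$1-e^{-(1-2\varepsilon)\lambda}-\varepsilon\lambda^2-o(1).$$
Letting $\varepsilon$ tend to zero sufficiently slowly and using (i) completes the proof. $\square$

**Remark 4.** For $k=2$, the rule $\widetilde f$ selects a nontrivial set with limiting probability $(\lambda/3)e^{-\lambda/3}$. This is the limiting probability that exactly one voter ranks $\mathcal O$ second, and it never exceeds $1/e$. The optimum with the same ballots is $1-e^{-\lambda}$.

## 4 Conclusion

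We have measured the cost of two ways around the impossibility results of BF. If neutrality is weakened by exempting one default, false-name-proofness and participation force an inefficient outcome exactly when at least two proposals dominate that default. For many proposals, a lexicographic approval rule leaves the default asymptotically as often as possible. If only object neutrality is required and tops are replaced by lists of length $k$, nontrivial outcomes need order $2^d/k$ random voters. This bound is asymptotically exact for $2\le k=2^{o(d)}$.

Object neutral rules that read complete rankings can do much better. Restrict each preference to the $d$ singletons and $\mathcal O$, and apply an outside-in lexicographic approval rule with default $\mathcal O$. The resulting rule is not onto, but it is object neutral and satisfies both axioms. By Theorem 3, it selects a nontrivial set with probability tending to one for about $(1+\varepsilon)\ln d$ random voters. We do not know whether some object neutral rule satisfying both axioms achieves this with $o(\ln d)$ voters.
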